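# THE MINIMAX PRICE OF GOODNESS-OF-FIT SAFETY CERTIFICATES IN TABULAR CMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study episode-wise safe exploration in tabular constrained Markov decision processes when safety is certified through a confidence region for the model. Standard regions judge each transition law by how well it fits its own samples. A learner relying on such a region must be safe in every model whose laws all fit at least as well as the true ones. We determine the minimax regret under this requirement, optimizing over both the learner and the measure of fit. Suppose the number of states $S$ exceeds a universal constant, there are $A\ge2$ actions, the horizon is $H\ge8$, and a known baseline has slack $\kappa\le H/8$. For $K\ge S^{5/2}AH$ episodes, the rate is
$$\widetilde\Theta\Big(\min\Big\{HK,\ \frac H\kappa\big(S+S^{3/4}\sqrt A\big)\sqrt{H^3K}\Big\}\Big).$$
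Below the cap $HK$, this exceeds the unrestricted minimax rate, attained by TRAPEZE, by a factor $\sqrt{S/A}+S^{1/4}$. We also determine the rate for $SAH\le K<S^{5/2}AH$, where a $K^{2/3}$ term appears. The lower bound covers rectangular and likelihood-ratio regions, even if each measure of fit receives $S/1000$ bits of advice. With $O(S\log(2HK))$ bits, enough to describe value functions, a rectangular certificate attains the unrestricted rate.

## 1 INTRODUCTION

Safe exploration in a constrained Markov decision process (CMDP) requires a learner to improve on a safe baseline while keeping the expected cost of every deployed policy within budget. The usual method builds a confidence region for the model and deploys only policies that are feasible throughout it. This keeps the statistics separate from the task. Each transition law is validated against its own data, and safety is then checked by a calculation. We ask how much regret this separation costs.

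The tabular setting gives a precise benchmark. With horizon $H$, $K$ episodes and baseline slack $\kappa$, the best bound obtained from confidence regions is the DOPE+ rate $\widetilde O((H/\kappa)S\sqrt{AH^3K})$ (Yu et al., 2025). TRAPEZE (Anonymous, 2026) instead certifies policies from their observed trajectory costs. It attains $\widetilde O((H/\kappa)\sqrt{SAH^3K})$, which its authors prove optimal.

That rate cannot be improved, but one might hope to strengthen the guarantee. Can a learner with the same regret be safe in every model that fits the data as well as the truth? Equivalently for algorithm design, could a better divergence, a likelihood region or better-tuned radii close the $\sqrt S$ gap? We show that they cannot, and find how much of the gap they can close.

The rate has an operational explanation. Measure values in units of $H$, and call a state–action–stage triple a *cell*. After $n\ge S$ visits to a cell, some law that fits as well as the truth can raise its cost by order $\sqrt{S/n}$, although the actual estimation error is $1/\sqrt n$. A policy spread over $SH$ cells therefore carries a margin $S\sqrt{H/K}$, even if it is known to be optimal. Exploration is also more expensive. Reaching accuracy $\theta$ uses a total margin $\sqrt S\cdot SAH/\theta$, while stopping at that accuracy loses $\theta K$. The best balance inflates the exploration term by $S^{1/4}$.

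The main difficulty is that the measure of fit is arbitrary. It need not be convex, symmetric or centered at the empirical law, and its threshold may be chosen after the costs have been learned. Our proof uses only the rank of the true law among its competitors.

**Contributions.**

- We prove a regret lower bound for all learners certified by local goodness of fit with at most $S/1000$ bits of advice per cell (Theorem 8). It holds for large $S$, $A\ge2$, $H\ge8$, $K\ge SAH$ and $\kappa\le H/8$.
- We match it up to logarithms with SHORTLIST, which uses Hellinger balls and no advice (Theorem 3). This improves the DOPE+ bound by a factor of order $\min\{\sqrt A,S^{1/4}\}$ and has no lower-order term.
- We show that $O(S\log(2HK))$ bits of advice recover the TRAPEZE rate with a rectangular certificate (Theorem 7). The advice threshold in the lower bound is thus tight up to a logarithm.

## 2 RELATED WORK

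**Episode-wise safe tabular CMDPs.** OptPess-LP (Liu et al., 2021), DOPE (Bura et al., 2022) and DOPE+ are built on coordinatewise confidence sets. Anonymous (2026) attributes their $\sqrt S$ loss to a structural difficulty, but proves no lower bound specific to confidence regions. We borrow that paper's safety gate and its device of mixing a proposal with the baseline. Zuo and Stradi (2026) safely learn a baseline with a larger margin. This does not help on our instances, where the baseline is already the cheapest policy.

**Conservatism of confidence regions.** Rectangular sets are standard in robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005). Osband and Van Roy (2017) argue, by geometry and simulation, that they are too wide by a factor $\sqrt S$. Azar et al. (2017) concentrate in the direction of a value function, and Petrik and Russel (2019) shape ambiguity sets around value functions. To our knowledge, no earlier work determines the best regret attainable with value-blind regions. Our hard laws are the paired perturbations of Paninski (2008). Jin et al. (2020) use related laws to show that planning for all rewards at once needs order $S^2A$ samples. Here there is one reward and one cost.

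**Analytical tools.** Our proposal learner combines the inverse-count bonus and quasi-optimism of Lee and Oh (2025) with the count profiles of Zhang et al. (2024) and a multiplier grid as in TRAPEZE. The trajectory Hellinger inequality is a form of a known subadditivity property (Jayram, 2009; Foster et al., 2024). We prove the versions we need.

Table 1: Leading regret for large $K$, in units of $(H/\kappa)\sqrt{H^3K}$ and without logarithms.

| Work | Certificate | Rate |
|---|---|---|
| OptPess-LP | coordinatewise sets | $S^{3/2}\sqrt{AH}$ |
| DOPE | coordinatewise sets | $S\sqrt{AH}$ |
| DOPE+ | coordinatewise sets | $S\sqrt A$ |
| TRAPEZE | trajectory costs | $\sqrt{SA}$ |
| Theorem 3 (upper) | Hellinger balls | $S+S^{3/4}\sqrt A$ |
| Theorem 8 (lower)† | any local fit, at most $S/1000$ advice bits | $S+S^{3/4}\sqrt A$ |
| Theorem 7 (upper) | rectangular, $\widetilde O(S)$ advice bits | $\sqrt{SA}$ |

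† For $S$ above a universal constant, $A\ge2$, $H\ge8$ and $\kappa\le H/8$.

## 3 PROBLEM FORMULATION

Consider a time-inhomogeneous CMDP with $S$ states, $A$ actions, horizon $H$, known initial distribution $p$ and budget $b\in(0,H)$. There are $D=SAH$ cells $x=(s,a,h)$. A visit to $x$ returns a fresh next state, reward and cost $(s',r,c)\in\mathcal O=\mathcal S\times\{0,1\}^2$ with unknown law $P_x$. Signals in $[0,1]$ reduce to this case by randomized rounding.

For a model $Q=(Q_x)_x$, let $V_g^\pi(Q)$ be the expected episode total of signal $g$ under policy $\pi$. We omit the argument when $Q=P$. Let $\nu^\pi(x)$ be the probability of visiting $x$ under $P$. Policies may be randomized and history dependent. With $V^\star=\max\{V_r^\pi:V_c^\pi\le b\}$, a learner deploying $\mu_1,\dots,\mu_K$ has
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^\star-V_r^{\mu_k}\big).$$
Values of $\mu_k$ are conditional on the history before episode $k$.

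**Assumption 1 (Safe baseline).** *The learner is given a policy $\pi_0$ and the number $\kappa=b-V_c^{\pi_0}>0$.*

Let $Y_{k,x}$ be the sequence of observations made at $x$ before episode $k$.

**Definition 2 (Fit certificate).** *A $B$-bit score system is a family of functions $\phi_x(q;Y,j)\in\mathbb R\cup\{\infty\}$ of a law $q$ on $\mathcal O$, a sample sequence $Y$ and an advice string $j\in\{0,1\}^B$. It is fixed in advance and may depend on all known quantities. Before episode $k$, the learner chooses strings $j_{k,x}$ using its entire history. The policy $\mu_k$ is* certified *if $V_c^{\mu_k}(Q)\le b$ for every model $Q$ with $V_c^{\pi_0}(Q)=b-\kappa$ and*
$$\phi_x(Q_x;Y_{k,x},j_{k,x})\le\phi_x(P_x;Y_{k,x},j_{k,x})\quad\text{for all }x.\tag{1}$$

Taking $Q=P$ shows that a certified policy is safe. The definition has no threshold or confidence level, so it captures many methods. Suppose a learner ensures feasibility on a region $\{Q:\Psi_k((\phi_x(Q_x))_x)\le0\}$, where $\Psi_k$ is nondecreasing in each coordinate and may depend on the whole history. Whenever this region contains $P$, it contains every $Q$ satisfying (1), and the policy is certified. Already with $B=0$, this includes:

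- products of arbitrary sets computed from each cell's own data;
- products of $\ell_1$, KL or Hellinger balls with radii chosen from the whole history;
- global likelihood-ratio regions and weighted sums of cellwise divergences;
- highest-posterior-density regions under product priors.

The definition does not cover the trajectory certificate of TRAPEZE, or regions that exploit cancellation of signed errors between cells.

Our rate is
$$\mathfrak R=\min\Big\{HK,\frac{H^2K}{\kappa}(\psi+\vartheta)\Big\},\qquad \psi=S\sqrt{\frac HK},\qquad\vartheta=\min\Big\{S^{1/4}\Big(\frac DK\Big)^{1/2},\Big(\frac DK\Big)^{1/3}\Big\}.\tag{2}$$
The first entry of $\vartheta$ is the smaller when $K\ge S^{3/2}D$, which gives the formula in the abstract. For $K\ge D$, the definition implies
$$\sqrt{D/K}\le\vartheta\le1,\qquad\min\{\vartheta^{-2},\sqrt S/\vartheta\}=\vartheta K/D.\tag{3}$$
We put $\iota=\lceil20\log(2DK/\delta)\rceil$, and $\widetilde O$ hides powers of $\iota$.

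## 4 SHORTLIST: ALGORITHM AND DATA FLOW

### 4.1 OPERATIONAL OVERVIEW

Every episode mixes the baseline with a *proposal*, which is itself a mixture of at most two deterministic Markov policies. An *execution* is an episode in which the proposal branch is drawn. In the first phase, a subroutine PROPOSE explores the whole model, but only to accuracy $\vartheta$. SHORTLIST then samples $\iota$ of its past proposals and uses only these for the remaining episodes. They occupy at most $2\iota SH$ cells, so their certificate width does not grow polynomially with $A$.

### 4.2 TWO-POLICY PROPOSALS

PROPOSE has an accuracy parameter $\theta$ and sees only the executions given to it. Let $n(x)$ be its visit count at $x$. Let $m(x)$ be the largest power of two not exceeding $n(x)$, or zero if $n(x)=0$. Let $\widehat P_x$ be the empirical law of the first $m(x)$ observations. Put
$$\tau_x=\min\{1,4\iota/(\theta m(x))\},\qquad L_h=(H-h+1)/H,\qquad u=1-c.$$
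For a deterministic Markov policy $\pi$ and $g\in\{r,u\}$, set $\widetilde f^\pi_{H+1,g}=0$ and
$$\widetilde f^\pi_{h,g}(s)=(1-\tau_x)\widehat P_x\big[g/H+\widetilde f^\pi_{h+1,g}\big]+\tau_x(1+L_h),\qquad x=(s,\pi_h(s),h).\tag{4}$$
These values lie in $[0,1+L_h]$. Let $\widetilde v_g^\pi=p\widetilde f^\pi_{1,g}$, extended linearly to mixtures.

For each $\lambda\in\{0,1/K,\dots,1\}$, backward induction with fixed tie-breaking gives a policy $\pi_\lambda$ maximizing $(1-\lambda)\widetilde f_r+\lambda\widetilde f_u$. The next proposal is a basic optimal solution of
$$\max\ \widetilde v_r^\rho\quad\text{subject to}\quad\widetilde v_u^\rho\ge1-b/H-3\theta\tag{5}$$
over mixtures $\rho$ of the $\pi_\lambda$. It has at most two components. If (5) is infeasible, any grid policy is proposed.

### 4.3 CERTIFICATION AND SAFE DEPLOYMENT

Write $\mathsf h^2(q,q')=\sum_o(\sqrt{q(o)}-\sqrt{q'(o)})^2$. The score is $\phi_x(q;Y)=|Y|\,\mathsf h^2(q,\widehat q_Y)$, where $\widehat q_Y$ is the empirical law of $Y$, and it is zero for empty $Y$. The region is
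$$\mathcal U_k=\{Q:\phi_x(Q_x;Y_{k,x})\le\beta\text{ for all }x\},\qquad\beta=5S\iota.$$
Robust dynamic programming gives the largest and smallest values over $\mathcal U_k$ of a deterministic Markov policy. Averaging these over the components of $\rho$ defines $\overline V_{k,g}^\rho$ and $\underline V_{k,g}^\rho$. Given a proposal $\rho_k$ and a cost bound $U_k\in[0,H]$, we deploy
$$\mu_k=\alpha_k\rho_k+(1-\alpha_k)\pi_0,\qquad\alpha_k=\frac{\kappa}{\kappa+(U_k-b)_+}.\tag{6}$$

**Algorithm 1: SHORTLIST**

1. If $\vartheta>1/8$, always deploy $\pi_0$. Otherwise set $\theta=\vartheta$ and $N=\lceil D/\theta^2\rceil$.
2. Until $N$ executions have occurred, take $\rho_k$ from PROPOSE and pass each execution back to it.
3. Draw a list of $\iota$ proposals independently and uniformly from those $N$ executions.
4. In each later episode, choose $\rho_k$ from the list to maximize $\overline V_{k,r}^\rho-(H/\kappa)(\underline V_{k,c}^\rho-b)_+$.

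Both phases deploy (6) with $U_k=\overline V_{k,c}^{\rho_k}$. The algorithm stops after $K$ episodes.

## 5 ANALYSIS AND MINIMAX UPPER BOUND

### 5.1 MAIN GUARANTEE

**Theorem 3 (Regret without advice).** *Under Assumption 1, for every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every policy deployed by SHORTLIST is certified with $B=0$ and $\mathrm{Regret}(K)\le\widetilde O(\mathfrak R)$.*

The proof uses three estimates, stated in terms of the penalized loss
$$\ell(\rho)=V^\star-V_r^\rho+\frac H\kappa(V_c^\rho-b)_+ .$$
Below, "with high probability" means outside an event of probability at most $\delta/10$.

### 5.2 PROPOSAL LOSS, CERTIFICATE WIDTH AND TRANSFER

**Proposition 4 (Proposal loss).** *Let $2/K\le\theta\le1/8$, and let PROPOSE execute its own proposals $\rho_1,\dots,\rho_K$. With high probability, for all $N\le K$,*
$$\sum_{t\le N}\ell(\rho_t)\le O\Big(\frac{H^2}\kappa\Big(\theta N+\frac{D\iota^3}\theta\Big)\Big).$$

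**Lemma 5 (Certificate width).** *With high probability, $P\in\mathcal U_k$ for every $k$. On this event, for every proposal $\rho$ and $g\in\{r,c\}$, both $\overline V_{k,g}^\rho$ and $\underline V_{k,g}^\rho$ are within*
$$w_k(\rho)=H\min\Big\{1,\ 6\Big(\beta\sum_x\frac{\nu^\rho(x)}{|Y_{k,x}|+1}\Big)^{1/2}\Big\}$$
*of $V_g^\rho$.*

**Lemma 6 (Transfer).** *Every policy has $\ell(\rho)\ge0$. The policy (6) is feasible in every model $Q$ with $V_c^{\rho_k}(Q)\le U_k$ and $V_c^{\pi_0}(Q)=b-\kappa$. With high probability,*
$$\mathrm{Regret}(K)\le2\sum_{k\text{ an execution}}\Big[\ell(\rho_k)+\frac H\kappa(U_k-V_c^{\rho_k})_+\Big]+\frac{6H^2\iota}\kappa .$$

*Proof sketch of Theorem 3.* In units of $H^2/\kappa$, the first phase costs $\widetilde O(\theta N+\min\{N,\sqrt{SDN}\})$. The list contains a proposal of loss $\widetilde O(\theta)$, so the second phase costs $\widetilde O(\theta K+S\sqrt{HK})$. Equation (3) balances the two. Appendices B and C give the proofs. □

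### 5.3 CERTIFICATES THAT KNOW THE VALUE FUNCTION

**Theorem 7 (Regret with advice).** *Under Assumption 1, for every $K\ge1$ and $\delta\in(0,1)$, there are a learner and a score system with $B=O(S\log(2HK))$ such that, with probability at least $1-\delta$, every deployed policy is certified and*
$$\mathrm{Regret}(K)\le\widetilde O\big((H/\kappa)\sqrt{SAH^3K}\big).$$
*The confidence region is a product of sets, each defined by at most two linear inequalities.*

The advice describes upper bounds on the cost-to-go, computed from held-out executions. Appendix D gives the proof.

## 6 MATCHING LOWER BOUND AND MINIMAX OPTIMALITY

**Theorem 8 (Lower bound for fit certificates).** *There are universal constants $S_0$ and $c_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $H\ge8$, $K\ge SAH$, $0<\kappa\le H/8$ and $B\le S/1000$. Fix a $B$-bit score system and a learner that, on every instance with baseline slack $\kappa$, is certified in all $K$ episodes with probability at least $0.9$. Then on some such instance,*
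$$\mathbb P\big(\text{all }K\text{ policies are certified and }\mathrm{Regret}(K)\ge c_0\mathfrak R\big)\ge0.8 .$$

We have not optimized $S_0$, and our value is large. For $8\le S<S_0$, the rate $\mathfrak R$ has the same order as the unrestricted lower bound of Anonymous (2026).

The key step concerns a single cell. For $v\in[-1,1]^d$, define a law on $[d]\times\{\pm1\}$ by $p_v(i,y)=(1+yv_i)/(2d)$. Write $\langle v,\sigma\rangle=d^{-1}\sum_iv_i\sigma_i$ for the mean of $y\sigma_i$ under $p_v$.

**Lemma 9 (Every score admits a costly competitor).** *Let $d$ be even, $0<\gamma\le1/4$ and $n\gamma^2\le d/64$. Draw $(\omega,\sigma)$ uniformly from the orthogonal pairs in $\{\pm1\}^d$, and let $Y$ consist of $n$ samples from $p_{\gamma\omega}$. For any fixed score $\phi$, with probability at least $1-2(d+1)e^{-d/128}$ there is $\omega'\in\{\pm1\}^d$ with*
$$\phi(p_{\gamma\omega'};Y)\le\phi(p_{\gamma\omega};Y)\qquad\text{and}\qquad\langle\omega',\sigma\rangle\ge1/2.$$

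*Proof sketch of Theorem 8.* Behind a safety gate, place $\Theta(SH)$ contexts with $A$ arms each. The arm laws are drawn as in Lemma 9, and $\sigma$ determines the later costs. Almost every early pull then carries a certified excess cost of order $\gamma H$, which forces the learner to enter the gate less often. Merely serving all contexts gives the term $\psi$. Hiding one slightly cheaper arm in each context gives $\vartheta$, because the learner must either pay to test many arms or miss the cheaper one. See Appendix E. □

Theorems 3 and 8 show that the minimax regret is $\widetilde\Theta(\mathfrak R)$ throughout the range of Theorem 8. For bounded $A$, the leading term of DOPE+ is therefore the best that these certificates allow. For $A\ge S$ and $\kappa=H/8$, the minimax regret is $\widetilde\Theta(HD^{1/3}K^{2/3})$ on the whole interval $D\le K\le S^{3/2}D$.

## 7 CONCLUSION

For large state spaces and slack at most $H/8$, certifying safety by local goodness of fit multiplies the long-run minimax regret by $\sqrt{S/A}+S^{1/4}$, up to logarithms. Hellinger balls are already optimal among such certificates. Removing the factor within this framework takes $\widetilde\Theta(S)$ bits of advice per cell, about the size of a value function. The logarithmic gaps and the regime of slack close to $H$ remain open.

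## REFERENCES

Anonymous. TRAPEZE: Minimax-optimal episode-wise safe exploration in tabular CMDPs. Under review at ICLR 2027, 2026.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

A. Bura, A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai, and J.-F. Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*, 2022.

T. Cover and J. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.

G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

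H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, and C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

I. Osband and B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? *ICML*, 2017.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

M. Petrik and R. H. Russel. Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. *NeurIPS*, 2019.

K. Yu, D. Lee, W. Overman, and D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. *Reinforcement Learning Journal*, 2025.

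Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## A CONCENTRATION AND BELLMAN RESIDUALS

We generate the observations at each cell in advance, as an i.i.d. tape read in order. Different tapes are independent. Each union bound below over events of probability $e^{-\iota}$ has at most $100DK$ terms, so it costs less than $\delta/100$.

If $\lambda>0$ and $|Z-PZ|\le1/\lambda$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives, for $m$ i.i.d. samples,
$$\mathbb E\exp\big(\pm\lambda m(\widehat P-P)Z-\lambda^2m\operatorname{Var}Z\big)\le1.\tag{7}$$
Hence, for each sign, with probability at least $1-e^{-\iota}$,
$$\pm(\widehat P-P)Z\le\lambda\operatorname{Var}Z+\iota/(\lambda m).\tag{8}$$

**Lemma 10 (Counts).** *Let $X_n$ be a sum of $n$ adapted increments in $[0,1]$, and let $\bar X_n$ be the sum of their conditional means. Each of the bounds $X_n\le2\bar X_n+t$ and $\bar X_n\le2X_n+2t$ holds for all $n$ with probability at least $1-e^{-t}$.*

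*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Thus $\exp(X_n-2\bar X_n)$ and $\exp(\bar X_n/2-X_n)$ are supermartingales. Apply Ville's inequality. □

Consider an adaptive sequence of at most $K$ executions $\rho_t$, and let $n_t(x)$ count the visits to $x$ in its earlier executions. Apply Lemma 10 to the increments $\mathbf 1\{x\text{ is visited}\}/(n_t(x)+1)$, whose sum is at most $1+\log K$. With high probability,
$$\sum_t\frac{\nu^{\rho_t}(x)}{n_t(x)+1}\le4\iota\quad\text{for all }x.\tag{9}$$

**Lemma 11 (Residuals).** *Let $\pi$ be deterministic and Markov, let $g\in\{r,c,u\}$, and let $\theta\le1/8$. Suppose $f_{H+1}=0$ and that $f_h$ and $W_h=g/H+f_{h+1}(s')$ take values in $[0,2]$. For $x=(s,\pi_h(s),h)$, put $e(x)=f_h(s)-P_xW_h$. If $|e(x)|\le\theta\operatorname{Var}_{P_x}W_h+y(x)$ at all these cells, then*
$$|pf_1-V_g^\pi/H|\le8\theta+2\sum_x\nu^\pi(x)y(x).$$

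*Proof.* Let $E=\sum_x\nu^\pi(x)|e(x)|$. By telescoping, the left side is at most $E$. Since $W_h^2\le f_{h+1}^2+4/H$ and $(P_xW_h)^2\ge f_h(s)^2-4|e(x)|$,
$$\operatorname{Var}_{P_x}W_h\le P_xf_{h+1}^2-f_h(s)^2+4/H+4|e(x)|.$$
The sum of these variances against $\nu^\pi$ is therefore at most $4+4E$. So $E\le4\theta+E/2+\sum_x\nu^\pi(x)y(x)$. □

## B PROOF OF PROPOSITION 4

**Step 1: the comparator is almost optimistic.** Achievable value pairs form the convex hull of those of deterministic Markov policies. We may therefore take the optimal policy $\pi^\star$ to be a mixture of two of them. Fix one component $\pi$ and $g\in\{r,u\}$. Let $f_h\in[0,L_h]$ be its true value function divided by $H$. Put $W=g/H+f_{h+1}$ and $\Phi(v)=v+\theta v^2$.

We have $P_x\Phi(W)=\Phi(f_h(s))+\theta\operatorname{Var}W$ and $\operatorname{Var}\Phi(W)\le4\operatorname{Var}W$. Apply (8) with $\lambda=\theta/4$. With high probability, for both components, both signals, all their cells and all $1\le m\le K$,
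$$\widehat P_x\Phi(W)\ge\Phi(f_h(s))-4\iota/(\theta m).$$

We claim that $\widetilde f^\pi_{h,g}(s)\ge y:=\Phi(f_h(s))-2\theta L_h$. This holds at stage $H+1$. Note that $y\le L_h$, so the claim is immediate when $\tau_x=1$. Otherwise, the induction hypothesis and $\Phi(W)\le g/H+\Phi(f_{h+1})+2\theta/H$ give
$$\widehat P_x[g/H+\widetilde f^\pi_{h+1,g}]\ge y-\tau_x.$$
Then (4) is at least $(1-\tau_x)(y-\tau_x)+\tau_x(y+1)\ge y$. Consequently $\widetilde v_g^{\pi^\star}\ge V_g^{\pi^\star}/H-2\theta$.

For any $\lambda\in[0,1]$, the policy at the nearest grid point has $\lambda$-weighted value at least that of $\pi^\star$ minus $2/K$, and $2/K\le\theta$. By the minimax theorem, some mixture of grid policies has both coordinates at least $\widetilde v_g^{\pi^\star}-\theta$. Hence (5) is feasible, and every proposal satisfies
$$\widetilde v_r^{\rho_t}\ge V^\star/H-3\theta,\qquad\widetilde v_u^{\rho_t}\ge1-b/H-3\theta.\tag{10}$$

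**Step 2: concentration over profiles.** A *profile* is a possible array $(m_t(x))_{t\le K,x}$. It is determined by the times at which each cell reaches each power of two, so there are at most $(K+1)^{D\iota}\le e^{D\iota^2}$ profiles.

Fix a deterministic profile, and compute (4) and the grid policies from the tape prefixes it prescribes. At stage $h$ there are at most $2K(K+1)$ functions $W=g/H+\widetilde f^{\pi_\lambda}_{h+1,g}$, indexed by $t$, $\lambda$ and $g$. They depend only on tapes at stages after $h$. For a cell $x$ at stage $h$, define
$$\xi_x=\max_{W,\ 1\le m\le K}\Big[\theta m\big(|(\widehat P_{x,m}-P_x)W|-\theta\operatorname{Var}_{P_x}W\big)\Big]_+,$$
where $\widehat P_{x,m}$ uses the first $m$ entries. By (7), conditionally on the later tapes, $\mathbb Ee^{\xi_x}\le1+4K^2(K+1)\le e^\iota$. Cells at the same stage are conditionally independent. Integrating out stages $1,2,\dots,H$ in turn gives $\mathbb E\exp(\sum_x\xi_x)\le e^{D\iota}$.

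By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ we have $\sum_x\xi_x\le3D\iota^2$ for every profile. In particular this holds for the realized one.

**Step 3: summation.** For a grid policy at execution $t$, the residual of (4) is
$$e(x)=(1-\tau_x)(\widehat P_x-P_x)W+\tau_x(1+L_h-P_xW).$$
When $n_t(x)\ge1$, we have $m_t(x)\ge(n_t(x)+1)/2$. Therefore
$$|e(x)|\le\theta\operatorname{Var}_{P_x}W+y_t(x),\qquad y_t(x)=\frac{16\iota+2\xi_x}{\theta(n_t(x)+1)}.$$
When $n_t(x)=0$, the same bound follows from $|e(x)|\le2$. Lemma 11 and (10) now give
$$\ell(\rho_t)\le\frac{2H^2}\kappa\Big(11\theta+2\sum_x\nu^{\rho_t}(x)y_t(x)\Big).$$
By (9) and Step 2, $\sum_t\sum_x\nu^{\rho_t}(x)y_t(x)=O(D\iota^3/\theta)$. □

## C CERTIFICATION AND TRANSFER ANALYSIS

*Proof of Lemma 5.* For $n$ samples from a law $q$ on $\mathcal O$, the method of types gives $\mathbb P(\mathrm{KL}(\widehat q\|q)>t)\le(n+1)^{4S}e^{-nt}$ (Cover and Thomas, 2006, Theorem 11.2.1). Since $\mathsf h^2\le\mathrm{KL}$, a union bound over cells and $n\le K$ proves coverage. On this event, the triangle inequality gives $\mathsf h^2(P_x,Q_x)\le8\beta/(|Y_{k,x}|+1)$ for every $Q\in\mathcal U_k$.

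Run a deterministic Markov policy $\pi$ under $P$. Let $Z_h$ be the product, over the first $h$ steps, of $G=\sqrt{Q_x(o)/P_x(o)}$. Writing $\mathsf h_x^2=\mathsf h^2(P_x,Q_x)$, we have $\mathbb E(1-G)=\mathsf h_x^2/2$ and $\mathbb E(1-G)^2\le\mathsf h_x^2$ at cell $x$. For $0\le z\le1$,
$$\mathbb E(1-zG)_+^2\le(1-z)^2+z(1-z)\mathsf h_x^2+z^2\mathsf h_x^2\le(1-z)_+^2+\mathsf h_x^2 .$$
For $z>1$, the same final bound follows from $(1-zG)_+\le|1-G|$. Thus $\mathbb E(1-Z_H)_+^2\le\sum_x\nu^\pi(x)\mathsf h_x^2$.

The total variation between the two trajectory laws is $\mathbb E(1-Z_H^2)_+\le2\mathbb E(1-Z_H)_+$. Hence
$$|V_g^\pi(Q)-V_g^\pi|\le H\min\Big\{1,2\Big(\sum_x\nu^\pi(x)\mathsf h_x^2\Big)^{1/2}\Big\}\le w_k(\pi).$$
Concavity of $w_k$ in the occupancy extends the bound to mixtures. □

*Proof of Lemma 6.* Equation (6) gives $(1-\alpha_k)\kappa=\alpha_k(U_k-b)_+$. Hence $\alpha_kU_k+(1-\alpha_k)(b-\kappa)\le b$, which proves feasibility. The baseline loses at most $H$ in reward, so
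$$V^\star-V_r^{\mu_k}\le\alpha_k\Big[V^\star-V_r^{\rho_k}+\frac H\kappa(U_k-b)_+\Big]\le\alpha_kF_k,$$
where $F_k$ is the bracket in the lemma. For any $\rho$, taking $U=V_c^\rho$ gives a feasible mixture, whose reward gap is nonnegative. This proves $\ell(\rho)\ge0$.

Thus $F_k\in[0,3H^2/\kappa]$ is predictable, and episode $k$ is an execution with conditional probability $\alpha_k$. Apply Lemma 10 to the increments $\mathbf 1\{\text{execution}\}\,\kappa F_k/(3H^2)$. □

*Proof of Theorem 3.* If $\vartheta>1/8$, then $\mathfrak R\ge HK/8$, and the baseline is always certified. Otherwise $K\ge64D$, $\theta\ge2/K$ and $N\le K$. Certification follows from Lemmas 5 and 6.

Baseline episodes only delay the executions of PROPOSE. The first phase therefore sees a prefix of a stand-alone run, to which Proposition 4 applies. Also apply (9) to each phase separately. By Cauchy–Schwarz, a phase with $n$ executions supported on $M$ cells has total width at most
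$$H\min\{n,12\sqrt{\beta\iota Mn}\}.\tag{11}$$

In the first phase, $F_k\le\ell(\rho_k)+(H/\kappa)w_k(\rho_k)$. By (11) and (3), its executions contribute
$$\frac{H^2}\kappa\,\widetilde O\big(\theta N+D/\theta+\min\{D/\theta^2,\sqrt SD/\theta\}\big)=\frac{H^2}\kappa\,\widetilde O(\vartheta K).$$

Suppose the first phase finishes. Its losses are nonnegative and average $\widetilde O(H^2\theta/\kappa)$. With probability at least $1-2^{-\iota}$, the list contains a proposal $\rho^\circ$ whose loss is at most twice that average. The optimistic choice in Step 4 gives $\ell(\rho_k)\le\ell(\rho^\circ)+(2H/\kappa)w_k(\rho_k)$. By (11) with $M=2\iota SH$, the second phase contributes $(H^2/\kappa)\widetilde O(\vartheta K+S\sqrt{HK})$. Lemma 6 and the trivial bound $HK$ complete the proof. □

## D PROOF OF THEOREM 7

Put $\theta=\sqrt{D/K}$. If $\theta>1/8$, the baseline suffices. Otherwise execute each proposal $\rho_t$ of PROPOSE twice before moving on. Give the first execution to PROPOSE and hold out the second. Discard baseline episodes. Using separate tapes for the two kinds of execution, the proposals and the counts $n_t(x)$ of PROPOSE are independent of the held-out tapes.

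**Certificate.** Both executions of $\rho_t$ visit $x$ with probability $\nu^{\rho_t}(x)$. By Lemma 10, with high probability the held-out count before proposal $t$ is always at least
$$m=m_t(x):=\lfloor(n_t(x)-5\iota)_+/4\rfloor .$$
If this fails, the learner deploys the baseline from then on. Let $\widehat P_x$ and $\widehat{\operatorname{Var}}_x$ be the empirical law and variance for the first $m$ held-out entries. For each component $\pi$ of $\rho_t$, set $f_{H+1}=0$. With $x=(s,\pi_h(s),h)$ and $W=c/H+f_{h+1}$, set
$$f_h(s)=\min\Big\{L_h,\ \widehat P_xW+\frac\theta4\widehat{\operatorname{Var}}_xW+\frac{9\iota}{\theta m}\Big\},$$
rounded up to a multiple of $1/(HK)$. When $m=0$, set $f_h(s)=L_h$.

The set at $x$ consists of the laws $q$ with $qW\le f_h(s)$ for each component that uses $x$. The advice lists the rounded numbers defining these inequalities, which takes $O(S\log(2HK))$ bits. The score is the indicator of violating one of them. By backward induction, $V_c^\pi(Q)\le Hpf_1$ throughout the product of these sets. Deploy (6) with $U$ equal to the $\rho_t$-average of $Hpf_1$.

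**Coverage and width.** Condition on the run of PROPOSE and on the held-out tapes at stages after $h$. Then $m$ and $W\in[0,1]$ are fixed. Suppose $m\ge1$, and put $X=W-P_xW$ and $v=P_xX^2$. Apply (8) to $X$ with $\lambda=\theta/8$ and to $X^2$ with $\lambda=1/2$, and apply Hoeffding's inequality. With high probability, for all proposals, components and cells,
$$|\widehat P_xX|\le\frac{\theta v}8+\frac{8\iota}{\theta m},\qquad|\widehat P_xX^2-v|\le\frac v2+\frac{2\iota}m,\qquad(\widehat P_xX)^2\le\frac\iota m .$$
Thus $v/2-3\iota/m\le\widehat{\operatorname{Var}}_xW\le3v/2+2\iota/m$. Together with $0\le P_xW\le L_h$, this gives
$$0\le f_h(s)-P_xW\le\theta v+\min\Big\{1,\frac{18\iota}{\theta m}\Big\}+\frac1{HK},$$
which also holds for $m=0$. The left inequality says that $P$ lies in the region, so Lemma 6 gives certification.

The minimum on the right is $O(\iota/(\theta(n_t(x)+1)))$, since $m\ge n_t(x)/8$ once $n_t(x)\ge18\iota$. Lemma 11 and (9) then bound the sum of $U-V_c^{\rho_t}$ over proposals by $H\,\widetilde O(\theta K+D/\theta)$. Proposition 4 and Lemma 6 give regret $(H^2/\kappa)\widetilde O(\sqrt{DK})$. □

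## E PROOF OF THE MATCHING LOWER BOUND

### E.1 PROOF OF LEMMA 9

We first record a standard isoperimetric bound. Suppose $\Theta,\Sigma\subseteq\{\pm1\}^d$ have densities $a,a'$ and Hamming distance greater than $d/4$. For independent uniform points $X,X'$, the variable $\operatorname{dist}(X',\Theta)-\operatorname{dist}(X,\Theta)$ has mean zero and is 1-Lipschitz in $2d$ bits. It exceeds $d/4$ when $X\in\Theta$ and $X'\in\Sigma$. McDiarmid's inequality gives
$$aa'\le e^{-d/16}.\tag{12}$$

Let $F$ be the event that no suitable $\omega'$ exists. Consider a reference law $\mathbb P_0$ under which $\omega$, $\sigma$ and the entries of $Y$ are independent and uniform. Let
$$\Theta=\{\omega':\phi(p_{\gamma\omega'};Y)\le\phi(p_{\gamma\omega};Y)\},$$
and let $a$ be its density. Given $Y$, this is the normalized rank of a uniform point, with ties counted upward. Hence $\mathbb P_0(a\le t)\le t$.

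On $F$, the point $\sigma$ is at distance greater than $d/4$ from $\Theta$. By (12), this has probability at most $e^{-d/16}/a$ given $(Y,\omega)$. Splitting at $a=e^{-d/32}$ gives $\mathbb P_0(F)\le2e^{-d/32}$.

Now draw $Y$ from $p_{\gamma\omega}$, keeping $\omega$ and $\sigma$ independent. The likelihood ratio has second moment $(1+\gamma^2)^n\le e^{d/64}$ under $\mathbb P_0$. By Cauchy–Schwarz, $F$ has probability at most $\sqrt2e^{-d/128}$. Finally, orthogonality of $\omega$ and $\sigma$ has probability at least $1/(d+1)$, so conditioning on it multiplies the bound by at most $d+1$. □

### E.2 CONSTRUCTION

Put
$$d=2\lfloor S/8\rfloor,\qquad h_0=\lfloor H/4\rfloor,\qquad M=dh_0,\qquad T=H-h_0-1,\qquad b=T/2.$$
For $S\ge40$, we have $S/5\le d\le S/4$, $SH/40\le M\le SH/16$ and $T\ge H/2$. The states are an initial waiting state, an absorbing state $s_0$, $d$ decision states, and $2d$ absorbing outcome states $(i,y)\in[d]\times\{\pm1\}$. Any remaining states are unreachable. Unreachable cells are completed in the same way in all instances.

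At stage one, a fixed action leads to $s_0$, and the baseline takes it. Every other action enters the *gate*. A trajectory that has entered and is still waiting at stage $h\le h_0$ moves to a uniform decision state with probability $1/(h_0+1-h)$, whatever its action. It therefore reaches a uniformly random one of $M$ *contexts*, each a decision state paired with a stage in $\{2,\dots,h_0+1\}$. The $A$ cells of a context are its *arms*. Pulling arm $x$ draws an outcome state from $p_{v_x}$.

All signals are zero before the last $T$ stages. In those stages, $s_0$ has reward $0$ and mean cost $1/2-\kappa/T$. Outcome $(i,y)$ has reward $1$ and mean cost $1/2+\kappa/T+y\sigma_i/4$. These means lie in $[0,1]$ because $\kappa\le H/8$. The baseline has cost $b-\kappa$.

We will choose an integer $n_0\ge1$ and $\varepsilon\in[0,\kappa/H]$. Put $\gamma=\min\{1/4,\sqrt{d/(64n_0)}\}$, and draw the instance as follows:

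- Draw $\sigma$ uniformly from $\{\pm1\}^d$.
- For each arm, independently draw a uniform sign vector $\omega_x$ orthogonal to $\sigma$.
- If $\varepsilon>0$, independently choose one uniform *special* arm in each context, and give it $v_x=\gamma\omega_x-\varepsilon\sigma$.
- All other arms are *ordinary* and have $v_x=\gamma\omega_x$.

The quantities known to the learner do not depend on this draw. Probabilities below are joint over the draw and the interaction.

A policy that pulls each arm $x$ with probability $w(x)$ enters the gate with probability $\zeta=\sum_xw(x)$. Its reward is $T\zeta$, and its cost is
$$b-\kappa+\sum_xw(x)\Big(2\kappa+\frac T4\langle v_x,\sigma\rangle\Big).\tag{13}$$
The probabilities $w(x)$ do not depend on the arm laws. The optimal gate probability is $\zeta^\star=\kappa/(2\kappa-T\varepsilon/4)\in[1/2,1]$.

### E.3 FROM CERTIFICATES TO REGRET

For an ordinary arm $x$ and $0\le n<n_0$, call $(x,n)$ *exposed* if, for every advice string, the conclusion of Lemma 9 holds for $\phi_x$ and the first $n$ tape entries. Since $2^B\le e^{d/256}$, each pair fails to be exposed with probability at most
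$$\eta_d=2(d+1)e^{-d/256}.$$
Let $X_0$ count these failures. Then $\mathbb EX_0\le\eta_dMAn_0$.

Let $N$ count all pulls, $G$ the pulls of ordinary arms, and $X$ the pulls made when the arm and its current count form an exposed pair. Bars denote the sums of the corresponding conditional probabilities, given the instance and the history. Let $N_x$ and $N_z$ be the final counts of arm $x$ and context $z$. Then
$$X\ge\sum_{x\text{ ordinary}}\min\{N_x,n_0\}-X_0.\tag{14}$$

Suppose $\mu_k$ is certified. Form $Q$ by replacing the law of every currently exposed arm with a competitor $p_{\gamma\omega'}$ for the advice in use. This model satisfies (1) and has the correct baseline cost. Let $u_k(x)$ be the inner product in (13) under $Q$. It is at least $\gamma/2$ on exposed arms, zero on other ordinary arms, and $-\varepsilon$ on special arms. Feasibility under $Q$ rearranges to
$$(2\kappa-T\varepsilon/4)(\zeta^\star-\zeta_k)\ge\frac T4\sum_xw_k(x)\big(u_k(x)+\varepsilon\big).$$
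The reward gap in episode $k$ is $T(\zeta^\star-\zeta_k)$. Hence, when all policies are certified,
$$\mathrm{Regret}(K)\ge\frac{H^2}{64\kappa}\big(\gamma\bar X+\varepsilon\bar G\big),\qquad\mathrm{Regret}(K)\ge T(K/2-\bar N).\tag{15}$$

The context is uniform given entry, so episode $k$ increases $\sum_zN_z^2$ by at most $1+2(k-1)/M$ in conditional expectation. Thus $\mathbb E\sum_zN_z^2\le K+K^2/M\le2K^2/M$. By Markov's inequality and Lemma 10, the following all hold with probability at least $0.95$:
$$\begin{gathered}X_0\le100\eta_dMAn_0,\qquad\sum_zN_z^2\le200K^2/M,\\ X\le2\bar X+5,\qquad G\le2\bar G+5,\qquad\bar N\le2N+10.\end{gathered}\tag{16}$$

Work on the event that (16) holds and all policies are certified. If $\bar N\le K/4$, then (15) gives regret at least $HK/8$, as required. We may therefore assume $N\ge K/8-5\ge K/10$. Here and below $S_0$ is sufficiently large, and $\gtrsim$ hides universal constants.

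### E.4 THE CASE $\vartheta\le\psi$

By (3), this case forces $A\le S\le5d$. Take $\varepsilon=0$, so that all arms are ordinary, and $n_0=\lceil4000K/M\rceil$. By (16),
$$\sum_x(N_x-n_0)_+\le\frac1{n_0}\sum_zN_z^2\le\frac K{20},\qquad X_0\le500\cdot4001\,d\eta_dK\le\frac K{100}.$$
Equation (14) gives $X\ge K/25$, and hence $\bar X\ge K/100$. Since $dM\ge S^2H/200$, we have $\gamma\gtrsim\min\{1,\psi\}$. By (15),
$$\mathrm{Regret}(K)\gtrsim\frac{H^2K}\kappa\min\{1,\psi\}\gtrsim\mathfrak R .$$

### E.5 THE CASE $\vartheta>\psi$

By (2), this case forces $A>\sqrt S$. Take
$$\eta=10^{-8},\qquad n_0=\lceil\vartheta^{-2}\rceil\le2\vartheta^{-2},\qquad\varepsilon=\min\{\kappa/H,\eta\vartheta\}.$$
Call a context *lucky* if its special arm is among the first $\lceil\eta A\rceil$ of its arms to reach $n_0$ pulls. Call it *costly* if at least $\eta A$ of its ordinary arms reach $n_0$ pulls. In every other context, the special arm has fewer than $n_0$ pulls.

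**Few contexts are lucky.** Fix a context. Condition on $\sigma$, on all $\omega_x$ and on the special arms of the other contexts. Let $E_a$ be the event that arm $a$ is among the first $\lceil\eta A\rceil$ arms of this context to reach $n_0$ pulls. In the model where this context has no special arm, the probabilities of the $E_a$ sum to at most $\lceil\eta A\rceil$.

The event $E_a$ depends on the tape of $a$ only through its first $n_0$ entries. Making $a$ special changes the law of each entry by KL divergence at most
$$\chi^2(p_{\gamma\omega-\varepsilon\sigma}\|p_{\gamma\omega})=\varepsilon^2/(1-\gamma^2)\le2\varepsilon^2 .$$
By Pinsker's inequality, this changes $\mathbb P(E_a)$ by at most $\varepsilon\sqrt{n_0}\le2\eta$. Averaging over $a$, the context is lucky with probability at most $3\eta+1/A\le4\eta$. With probability at least $0.99$, there are at most $400\eta M$ lucky contexts. Assume this as well.

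**At most $\eta M$ costly contexts.** By (3), $Mn_0\le2MK/D\le K/(8A)\le K/100$. By Cauchy–Schwarz and (16), the number of special pulls is at most
$$Mn_0+\sqrt{401\eta M\cdot200K^2/M}\le0.04K .$$
Thus $G\ge0.06K$ and $\bar G\ge K/100$. Equation (15) gives $\mathrm{Regret}(K)\gtrsim H^2\varepsilon K/\kappa\gtrsim\mathfrak R$.

**More than $\eta M$ costly contexts.** Equations (14) and (16) give $X\ge(\eta^2-100\eta_d)MAn_0$, so $\bar X\gtrsim Dn_0$. By (3),
$$\gamma n_0=\min\{n_0/4,\sqrt{dn_0}/8\}\gtrsim\min\{\vartheta^{-2},\sqrt S/\vartheta\}=\vartheta K/D .$$
Equation (15) gives $\mathrm{Regret}(K)\gtrsim H^2\vartheta K/\kappa\gtrsim\mathfrak R$.

In both E.4 and E.5, the events we assumed have joint probability at least $0.9-0.05-0.01>0.8$, averaged over the instance. Some fixed instance therefore satisfies the conclusion of Theorem 8. □
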